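# Data-Copying Through Unknown Transformations: Detection, Learning and Laundering

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can memorize its training set and pass it through a filter, so that no output is close to any training point. Bhattacharjee, Dasgupta and Chaudhuri (2023) left open how to extend their theory of data-copying to such models. We show that, for an arbitrary class of filters, detection is governed by a supervised learning problem: tracing an output to its source after seeing labeled input–output pairs. If tracing takes $\tau$ pairs of $b$ bits each, then on the order of $b\tau$ copied training points suffice for detection from unpaired samples. Conversely, a model can devote nearly all of its output to copies of $\Omega(\tau)$ training points while being *exactly independent* of its training set. The factor $b$ is necessary up to a logarithm. For $C^s$ maps from $d$ to $k$ dimensions we find the threshold up to constants. It is $n^{d/(sk)}$ copied points out of $n$, and a polynomial-time detector attains it.

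## 1 Introduction

Generative models sometimes reproduce their training examples, and the reproductions found in practice are often altered (Somepalli et al., 2023). The formal theory of data-copying covers only unaltered ones. Meehan et al. (2020) tested whether generated points are closer to the training set than fresh data are. Bhattacharjee et al. (2023) gave a local definition, under which a model copies a training point if it overweights a small ball around it, and they showed how to estimate the rate of copying. They also observed that a model which returns its training images in black and white escapes their definition, and they posed the treatment of such models as an open direction.

If the filter is known, one can apply it to the training set and proceed as before. The difficulty is that an auditor knows at most a class of possible filters. The auditor sees training points and outputs, but not which outputs are copies or what they are copies of. A small class can be searched, while a rich class can explain any output as a copy of anything. We determine where the line falls.

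The answer comes from an easier-looking task. Suppose a learner is *shown* some inputs together with their copies. Given a new copy, it must name a region of data mass about $1/n$ that contains the source, where $n$ is the size of the training set. We call the number of pairs it needs the *tracing number*, $\tau$. Our main result has two halves. Both hold for every data distribution and every class of transformations between finite spaces, and the training set sizes in the two halves differ by a constant factor.

- **Above the tracing number, copying can be measured.** If the copies are spread over at least a constant times $b\tau$ training points, a detector accounts for nearly all of them. It reports nearly zero for any model close to one that ignores the training set (Theorem 5.2).
- **Below the tracing number, copying can be hidden perfectly.** There is a model whose outputs are 99% copies, spread over $\Omega(\tau)$ training points, yet which is statistically independent of the training set (Theorem 6.1). No test has any advantage against it. This bound does not depend on the dimension.

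Thus any method that catches every blatant copier, however weakly, can be turned into a method that learns to locate the sources of copies.

For smooth transformations we remove the factor $b$ and make the detector efficient (Theorems 5.3 and 6.3). When the transformation preserves dimension, the threshold is $n^{1/s}$ copied points. Twice-differentiable filters can therefore hide about $\sqrt n$ training points and no more, while Lipschitz filters can hide a constant fraction of them.

### 1.1 Related Work

Majhi and Bagchi (2026) give exact permutation tests for memorization. They stress that a model which never saw the training set should not be flagged, and they count distinct copied images. We adopt both principles. Their tests are valid for any statistic, and our question is when any statistic has power. Cohen et al. (2024) propose description length as a criterion for whether a claimed extraction is meaningful. Ertan et al. (2026) and Li et al. (2026) study audits of language models trained on rewritten text, and we borrow the word *laundering* from the latter. We know of no earlier characterization of the transformation classes through which copying can be detected.

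Testing for dependence between unordered samples is the broken-sample problem. Jiao et al. (2025) treat a given joint law, and Gong et al. (2026) treat an unknown linear relation. There the hidden pairs are i.i.d. Here the model may choose what to copy and edit its output after seeing the data, which is what makes exact independence attainable. Our smooth case is also related to the problem of how many random points a smooth surface can pass through (Arias-Castro et al., 2005).

Our main result resembles the equivalence of learning and refutation (Vadhan, 2017; Kothari and Livni, 2018), in which both tasks receive paired examples. The proofs use several classical tools: the hybrid argument (Yao, 1982), projection of symmetric statistics (Hoeffding, 1948), boosting by filtering (Schapire, 1990), the minimax proof of the hard-core lemma (Impagliazzo, 1995), reduction of random seeds (Newman, 1991), and Occam bounds (Blumer et al., 1987). Perfect hiding is secrecy in the sense of Shannon (1949), with the transformation as the key.

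## 2 A Formal Definition of Transformed Data-Copying

Let $p$ be a distribution on $\mathcal X$, and let $S=(x_1,\dots,x_n)\sim p^n$. A *generative algorithm* is any randomized map from $S$ to a distribution $q$ on a metric space $\mathcal Y$. Let $\mathcal T$ be a class of maps $T:\mathcal X\to\mathcal Y$, and let $p_T$ be the law of $T(X)$ for $X\sim p$. Fix $\lambda>1$ and $0<\gamma<1$.

**Definition 2.1.** A point $y$ is a **copy of $x$ through $T$** if some closed ball $B$ centered at $T(x)$ satisfies
$$y\in B,\qquad q(B)\ge\lambda\, p_T(B),\qquad p_T(B)\le\gamma .$$

For the identity map this is the definition of Bhattacharjee et al. (2023). When $T$ is unknown, one copy is no evidence at all, since a translation can send any training point to any output. We therefore limit the credit that a single training point can receive. Throughout, $1\le m\le n$.

**Definition 2.2.** For sets $C_1,\dots,C_n\subseteq\mathcal Y$, let $F_m(C_1,\dots,C_n)$ be the maximum of $\sum_i\int\phi_i\,dq$ over functions $\phi_i\ge0$ such that
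$$\phi_i=0\text{ outside }C_i,\qquad \sum_i\phi_i\le1,\qquad \int\phi_i\,dq\le \frac1m .$$
The **copy rate** $cr_m(q,T)$ is this value when $C_i$ is the set of copies of $x_i$ through $T$.

The maximum exists because only the finite partition generated by the $C_i$ matters. A copy rate of $\rho$ requires at least $\rho m$ copied training points, and $cr_1(q,\mathrm{id})$ is the original data-copy rate.

For a relation $E\subseteq\mathcal X\times\mathcal Y$, write $E(x)=\{y:(x,y)\in E\}$ and $E^y=\{x:(x,y)\in E\}$. Call $E$ **$\theta$-thin** if $p(E^y)\le\theta$ for every $y$. The relation of possible copies is
$$R_T=\big\{(x,y):\ p_T\big(B(T(x),\operatorname{dist}(T(x),y))\big)\le\gamma\big\}.$$
Every copy of $x$ lies in $R_T(x)$. Conversely, $y\in R_T(x)$ is a copy whenever $q(\{y\})\ge\lambda\gamma$.

### 2.1 Examples

**A filtered memorizer.** If $q$ is uniform on $T(x_1),\dots,T(x_m)$ and $p_T$ has no atoms, then $cr_m(q,T)=1$.

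**A perfect model of the filtered data.** If $q=p_T$, then $cr_m(q,T)=0$. Producing black-and-white images is not in itself copying.

**A model that ignores its data.** Fix $T$. If $R_T$ is $\theta$-thin and $q$ is independent of $S$, then $\mathbb E\,cr_m(q,T)\le n\theta$. So $1/n$ is the scale below which a match is more than coincidence.

### 2.2 Limitations

Each copy has a single source, so collages are not covered. Our general detector may depend on $p$ and is not efficient. The detector for smooth maps has neither drawback, but its constants and the exponent of its running time depend on the dimension. The generative algorithms in our lower bounds know $p$, as do those of Bhattacharjee et al. (2023), and we do not claim that ordinary training produces them.

## 3 Detecting Transformed Data-Copying

A detector receives $S$ and a sampling oracle for $q$, but not $T$. It returns a number $\widehat{cr}$.

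**Definition 3.1.** A detector is **$(\epsilon,\delta)$-accurate at level $m$** if the following holds for every $T\in\mathcal T$, every generative algorithm, and every random distribution $q_0$ that is independent of $S$. With probability at least $1-\delta$,
$$cr_m(q,T)-\epsilon\ \le\ \widehat{cr}\ \le\ \mathrm{TV}(q,q_0)+\epsilon .$$

The left inequality says that copies are found. The right one protects models that generalize (take $q_0=p_T$), and also models that are poor for reasons unrelated to the training set. Suppose that $q$ mixes a filtered memorizer of $m$ points, with weight $\rho$, into a model that ignores the data. Then $\widehat{cr}$ estimates $\rho$ to within $\epsilon$.

The next definition describes the most complete way in which detection can fail.

**Definition 3.2.** The class $\mathcal T$ **launders at level $m$ with rate $\rho$** if there are a random $T\in\mathcal T$, independent of $S$, and generative algorithms $A_T$, such that $q\sim A_T(S)$ satisfies
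$$q\text{ is independent of }S,\qquad \mathbb E\,cr_m(q,T)\ge\rho .$$

The filter is chosen before the data, and anyone who knows it can check the copies. To anyone else, $(S,q)$ has exactly the law it would have if the model had never seen $S$. Knowledge of $p$, held-out data and a full description of $q$ are all useless.

In particular, an $(\epsilon,\delta)$-accurate detector forces $\rho\le2\epsilon+2\delta$. To see this, apply the left inequality to each $A_T$. Then apply the right inequality, with $q_0=q$, to the algorithm that draws $T$ and runs $A_T$.

## 4 Traceable Classes

Except in the results on smooth maps, $\mathcal X$ and $\mathcal Y$ are finite sets of arbitrary size.

A **copy rule** $K$ for $T$ gives each $x$ a random label in $R_T(x)\cup\{\bot\}$, where $\bot$ means that $x$ is not copied. An *example* is a pair $(X,Y)$ with $X\sim p$ and $Y\sim K(X,\cdot)$. Write
$$\|K\|=\Pr[Y\ne\bot],\qquad K(E)=\Pr[(X,Y)\in E].$$
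A **tracer of resolution $\theta$** is a randomized map from a sequence of examples to a $\theta$-thin relation $E$. We think of $E^y$ as the list of suspected sources of $y$.

**Definition 4.1.** The **tracing number** $\tau(N)$ is the least integer $t\ge1$ with the following property. Some tracer of resolution $1/N$, given $N$ independent examples, achieves
$$\mathbb E\,K(E)\ge\tfrac12\|K\|$$
for every $T\in\mathcal T$ and every copy rule $K$ for $T$ with $\|K\|=t/N$.

The tracer thus sees about $t$ copies with their sources, and must trace half of all future copies. The condition is vacuous for $t>N$, so $\tau(N)\le N+1$.

Ordinary learning arguments bound $\tau$. For instance, suppose that every $R_T$ is $1/N$-thin, and return any $R_T$ containing all the labeled pairs. A relation that misses a quarter of the copies survives with probability at most $e^{-t/4}$. Hence $\tau(N)\le\lceil4\ln(3|\mathcal T|)\rceil$.

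## 5 A Detection Algorithm

The detector looks for a thin relation along which many outputs can be matched to training points. To make the search efficient, we let it assemble the relation from local pieces.

Partition $\mathcal X$ into cells. Give each cell $c$ a finite *menu* $\mathcal E_c$ of relations contained in $c\times\mathcal Y$, including the empty relation. The cells and menus are fixed before seeing the data, and items of different menus are regarded as distinct. A *selection* is a union of one item from each menu. Put $H=\sum_c\ln|\mathcal E_c|$, and let $\bar p\ge p$ be a known measure.

**Algorithm 1** (inputs $S$, $q$, $m$, and a tolerance $0<\eta<1$).

1. Set $\theta=\eta^2/n$ and $M=\lceil n/\eta^2\rceil$. Draw $y_1,\dots,y_M$ independently from $q$.
2. Create a variable $w_E\ge0$ for each menu item $E$. Create a variable $f_{ijE}\ge0$ whenever $(x_i,y_j)\in E$ and $\bar p(E^{y_j})\le\theta$.
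3. Return the maximum of $\sum f_{ijE}$ subject to
$$\sum_{E\in\mathcal E_c}w_E=1,\qquad \sum_E w_E\,\bar p(E^{y_j})\le\theta,$$
$$f_{ijE}\le\frac{w_E}M,\qquad \sum_j f_{ijE}\le\frac{w_E}m,\qquad \sum_{i,E}f_{ijE}\le\frac1M .$$

The weights $w$ describe a random selection that is thin on average. The variable $f_{ijE}$ is the mass of $y_j$ that item $E$ attributes to $x_i$.

### 5.1 Performance of Algorithm 1

**Proposition 5.1.** Suppose $H\le\eta m$.

(i) Fix $S$, $q$ and a selection $E$ with $\bar p(E^y)\le\theta$ for all $y$. With probability at least $1-e^{-2n}$,
$$\widehat{cr}\ge F_m(E(x_1),\dots,E(x_n))-2\eta .$$

(ii) If $q_0$ is independent of $S$, then with probability at least $1-e^{-\eta m}-e^{-2n}$,
$$\widehat{cr}\le \mathrm{TV}(q,q_0)+7\eta .$$

A tracer can be converted into a short menu, which gives the first half of the main result.

**Theorem 5.2.** There is a universal constant $C$ with the following property. Let $\mathcal X,\mathcal Y$ be finite, let $p$ and $\mathcal T$ be arbitrary, let $0<\epsilon<1$, and put $b=\ln(2N|\mathcal X||\mathcal Y|)$. If
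$$n\le\frac{\epsilon^3N}{C}\qquad\text{and}\qquad m\ge\frac{C\,b\,\tau(N)}{\epsilon^2},$$
then Algorithm 1, with a suitable menu, is $(\epsilon,4e^{-\epsilon m/7})$-accurate at level $m$.

### 5.2 Applying Algorithm 1 to Smooth Transformations

Let $s\ge1$ and $1\le k\le d$. The $C^s$ norm bounds all derivatives of order at most $\lceil s\rceil-1$, together with the Hölder constant, of exponent $s-\lceil s\rceil+1$, of those of top order. In particular, $s=1$ means Lipschitz.

Let $\mathcal T_s(L,\kappa)$ consist of the maps $T:[0,1]^d\to\mathbb R^k$ with $C^s$ norm at most $L$ such that
$$\kappa^{-1}r^k\le\operatorname{vol}\{x':\|T(x')-T(x)\|\le r\}\le\kappa r^k\qquad\text{for all }x\text{ and }0<r\le1. \tag{1}$$
Condition (1) is a constant-factor version of the $k$-regularity of Bhattacharjee et al. (2023), imposed on the transformed data.

**Theorem 5.3.** Fix $d,k,s,L,\kappa$ and $0<\epsilon<1$. There are $c,C>0$ such that the following holds for all large $n$. If $\gamma\le c/n$ and
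$$m\ge C\,n^{d/(sk)},$$
then one detector is $(\epsilon,4e^{-\epsilon m/7})$-accurate at level $m$ for $\mathcal T_s(L,\kappa)$, for every $p$ with density between $1/\kappa$ and $\kappa$. It runs in time polynomial in $n$, draws $O(n)$ samples from $q$, and uses no data other than $S$.

The exponent depends on the dimensions only through their ratio. It is $1/s$ for a recoloring and $3/s$ for a map from three color channels to one.

## 6 Is Traceability Necessary for Detection?

A detector needs only to output one number. One might hope that it could pool faint evidence from many outputs without being able to trace any of them. The second half of the main result rules this out.

**Theorem 6.1.** There is a universal constant $C$ with the following property. Let $\mathcal X,\mathcal Y$ be finite, let $p$ and $\mathcal T$ be arbitrary, let $0<\epsilon<1$, and suppose $\lambda\gamma\le1/N$. If
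$$n\ge\frac{CN}{\epsilon^3}\qquad\text{and}\qquad m\le\frac{\epsilon^2\,\tau(N)}{C},$$
then $\mathcal T$ launders at level $m$ with rate $1-\epsilon$.

The launderer first makes a list of copies. It then changes as few entries as possible to make the list independent of $S$, which is an optimal transport problem. If many changes were needed, duality would give a Lipschitz statistic that separates true copies from fresh outputs. The effect of one output on this statistic is a bounded symmetric function of about $n$ independent training points. Such a function can respond appreciably to a given point only when that point lies in a set of mass $O(1/n)$. That set would be a tracer's list of suspects.

The two halves differ by the factor $b$, and this cannot be avoided in general.

**Proposition 6.2.** Let $N\ge5$, $1\le m\le N$ and $\lambda>1$. There are $\mathcal X,\mathcal Y,p,\mathcal T,\gamma$ with $\tau(N)\le5$ and $b=O(m\ln(\lambda N))$ such that, for every $n\ge m$, the class launders at level $m$ with rate $1$.

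For fixed $\lambda$, then, $b$ cannot be replaced by $o(b/\ln N)$ in Theorem 5.2. For smooth maps there is no gap.

**Theorem 6.3.** Let $p$ be uniform on $[0,1]^d$, and let $L,\kappa$ exceed constants depending only on $d,k,s$. For every $0<\epsilon<1$ there is $c>0$ such that, for all large $n$, all $\lambda,\gamma$, and
$$m\le c\min\{n,\ n^{d/(sk)}\},$$
the class $\mathcal T_s(L,\kappa)$ launders at level $m$ with rate $1-\epsilon$. The copies are exact images $T(x_i)$, and $q$ has the law of the empirical distribution of $m$ fresh uniform points in $[0,1]^k$.

## 7 Conclusion

Copying through an unknown transformation can be detected once the number of copied points exceeds the number of pairs needed to learn to trace, times the length of a pair. Below the tracing number it can be made invisible. For smooth transformations the transition occurs at $\Theta(n^{d/(sk)})$ points when $sk>d$, and a constant fraction of the training set can be hidden when $sk\le d$.

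Two questions remain open. One is whether an efficient tracer always yields an efficient detector. The other is how the theory changes when an output may combine several training points.

## Appendix A: Proofs

If $Z$ is a sum of independent $[0,1]$-valued variables, then $\mathbb Ee^Z\le e^{2\mathbb EZ}$. Hence
$$\Pr[Z\ge a]\le e^{2\mathbb EZ-a}. \tag{2}$$

### A.1 Proof of Proposition 5.1

**Part (i).** Let $\phi_1,\dots,\phi_n$ attain $F_m(E(x_1),\dots,E(x_n))$, and put $a_i=\int\phi_i\,dq\le1/m$. Independently assign each $y_j$ to index $i$ with probability $\phi_i(y_j)$, and otherwise leave it unassigned. The number $M_i$ assigned to $i$ is $\mathrm{Binomial}(M,a_i)$.

Put weight one on the items that make up $E$, and send $\min(1/M,\,a_i/M_i)$ from each assigned sample to its index. This solution is feasible and has value $\sum_ia_i-V$, where $V=\sum_i(a_i-M_i/M)_+$. We have
$$\mathbb EV\le\sum_i\sqrt{a_i/M}\le\sqrt{n/M}\le\eta .$$
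Changing one assignment changes $V$ by at most $1/M$. McDiarmid's inequality gives $\Pr[V>2\eta]\le e^{-2\eta^2M}\le e^{-2n}$.

**Part (ii).** Given $(S,q,q_0)$, maximally couple each $y_j$ with a sample $y_j^0\sim q_0$, independently over $j$. The sequence $y^0$ is independent of $S$. Let $A=\{j:y_j=y_j^0\}$. By Hoeffding's inequality, with probability at least $1-e^{-2n}$ the fraction of indices outside $A$ is at most $\mathrm{TV}(q,q_0)+\eta$. By the last constraint, this also bounds their contribution to any feasible solution.

Let $\sigma$ be a choice of one item per cell, with union $E_\sigma$. Call $j$ *light* for $\sigma$ if $\bar p(E_\sigma^{y_j^0})\le\eta/n$. Define
$$Z_\sigma=\sum_{i=1}^n\min\Big(1,\ \frac mM\,\#\{j\text{ light}:(x_i,y_j^0)\in E_\sigma\}\Big).$$
Given $y^0$, the summands are independent and $\mathbb EZ_\sigma\le\eta m$. By (2) and a union bound over $e^H\le e^{\eta m}$ choices, with probability at least $1-e^{-\eta m}$ we have $Z_\sigma\le4\eta m$ for all $\sigma$. Assume this event.

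Take any feasible $(w,f)$, with absent variables set to zero. Draw $\sigma$ from $w$, independently across cells. Put $f^\sigma_{ij}=f_{ijE}/w_E$, where $E$ is the item drawn for the cell of $x_i$. Then
$$\mathbb E_\sigma f_{ij}^\sigma=\sum_Ef_{ijE},\qquad f^\sigma_{ij}\le\frac{\mathbb 1[(x_i,y_j)\in E_\sigma]}M,\qquad \sum_jf_{ij}^\sigma\le\frac1m .$$
Hence the light indices in $A$ contribute at most $Z_\sigma/m\le4\eta$ to $\sum_{i,j}f^\sigma_{ij}$.

The remaining indices in $A$ contribute, in expectation,
$$\sum_{i,\ j\in A,\ E}f_{ijE}\,\Pr[\,j\text{ is not light}\mid E\text{ is drawn}\,].$$
If $f_{ijE}>0$, then $\bar p(E^{y_j})\le\theta$. The other cells add at most $\theta$ to the conditional mean of $\bar p(E_\sigma^{y_j})$. By Markov's inequality, each conditional probability is at most $2\theta n/\eta=2\eta$. Since $\sum f_{ijE}\le1$, the sum is at most $2\eta$. Adding the three contributions proves (ii). ∎

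### A.2 Proof of Theorem 5.2

Put $t=\tau(N)$, $\beta=t/N$ and $\eta=\epsilon/7$. Let $\mathcal D_T$ be the set of distributions on $R_T$ whose first marginal is at most $p/\beta$. It is convex and compact, and possibly empty. Each $D\in\mathcal D_T$ is the law of an example, given $Y\ne\bot$, under the copy rule $K(x,y)=\beta D(x,y)/p(x)$. (Points with $p(x)=0$ receive $\bot$.) This rule has $\|K\|=\beta$, so the tracer of Definition 4.1 achieves $\mathbb E\,D(E)\ge1/2$.

**Step 1: a short list of thin relations.** Call the tracer's coins, together with the $N$ unlabeled points, its *seed*. The law of the seed does not depend on $D$. A seed is *good* for $D$ if some labeling with at most $8t$ labels other than $\bot$ makes the tracer output an $E$ with $D(E)\ge1/3$.

Under the true labels, $D(E)\ge1/3$ with probability at least $1/4$, and there are more than $8t$ labels with probability at most $1/8$. So a random seed is good with probability at least $1/8$.

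By the volume bound, $\bigcup_T\mathcal D_T$ contains a $1/12$-net in $\ell_1$ of size at most $25^{|\mathcal X||\mathcal Y|}$. Since $25\,(7/8)^{26}<1$, some collection of $26|\mathcal X||\mathcal Y|$ seeds contains a good seed for every net point. Let $\mathcal E_0$ consist of the empty relation and the tracer's outputs on these seeds, over all labelings with at most $8t$ labels. Then
$$|\mathcal E_0|\le1+26|\mathcal X||\mathcal Y|\,(N|\mathcal Y|+1)^{8t}=e^{O(bt)} .$$
Every member is $1/N$-thin, and every $D\in\bigcup_T\mathcal D_T$ has $D(E)\ge1/4$ for some $E\in\mathcal E_0$.

**Step 2: covering almost all of $R_T$.** Fix $T$. By the minimax theorem, there is a random $E\in\mathcal E_0$ with $\mathbb E\,D(E)\ge1/4$ for all $D\in\mathcal D_T$. If $\mathcal D_T$ is empty, take any $E$. Let
$$U=\{x:\ \Pr[(x,y)\in E]<1/4\text{ for some }y\in R_T(x)\}.$$
Then $p(U)<\beta$. Otherwise we could draw $x$ from $p$ conditioned on $U$ and pair it with such a $y$. This would give $D\in\mathcal D_T$ with $\mathbb E\,D(E)<1/4$.

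Let $J=\lceil4\ln(1/\eta)\rceil$. The union of $J$ independent draws of $E$ contains any given pair $(x,y)\in R_T$ with $x\notin U$ with probability at least $1-\eta$.

**Step 3: running the algorithm.** Take $\bar p=p$ and a single cell, whose menu consists of all unions of $J$ members of $\mathcal E_0$. Since $J=O(1/\epsilon)$, for large $C$ the hypotheses give
$$H=O(Jbt)\le\eta m,\qquad J/N\le\theta,\qquad n\beta\le t\le\eta m .$$
By (2), with probability at least $1-e^{-\eta m}$, at most $3\eta m$ training points lie in $U$.

Take functions $\phi_i$ attaining $cr_m(q,T)$. Discarding those with $x_i\in U$ loses at most $3\eta$. Restricting the others to the random union of Step 2 loses at most $\eta$ in expectation. So some menu item $E$ satisfies
$$F_m(E(x_1),\dots,E(x_n))\ge cr_m(q,T)-4\eta .$$
Proposition 5.1 now gives both inequalities of Definition 3.1. The failure probability is at most $2e^{-\eta m}+2e^{-2n}\le4e^{-\eta m}$. ∎

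### A.3 Proof of Theorem 5.3

We use the Kolmogorov–Tikhomirov theorem (van der Vaart and Wellner, 1996, Theorem 2.7.1): for $0<\rho\le1$, a ball of fixed radius in $C^s([0,1]^d)$ has a sup-norm $\rho$-net of size $\exp(O(\rho^{-d/s}))$. The net consists of piecewise polynomials given by quantized derivatives on a grid, with $O(1)$ choices at each grid point once a neighbor is fixed. It can therefore be listed in time $\exp(O(\rho^{-d/s}))$.

Take $\eta=\epsilon/7$ and $\bar p=\kappa\cdot\mathrm{vol}$. Let $L'$ be a common Lipschitz constant for the class, and define $r$ by
$$\kappa^2\big((4L'+6)r\big)^k=\theta .$$
Then $r=\Theta(n^{-1/k})$. Choose $c$ so that $\gamma<\kappa^{-2}r^k$. By (1), every $(x,y)\in R_T$ satisfies $\|y-T(x)\|\le r$.

**The menus.** Partition $[0,1]^d$ into equal cubes of side $a=\Theta(r^{1/s}(\ln n)^{1/d})$. On a cell with corner $x_0$, write
$$T(x)=P(x)+a^sG\big((x-x_0)/a\big),$$
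where $P$ is the Taylor polynomial at $x_0$ of degree $\lceil s\rceil-1$. Then $G$ has $C^s$ norm $O(1)$.

Quantizing coefficients approximates $P$ within $r/2$ using $r^{-O(1)}$ candidates. The theorem above approximates the second term within $r/2$ using $\exp(O(a^dr^{-d/s}))=n^{O(1)}$ candidates. Each cell thus has a list of $n^{O(1)}$ functions $g$, one of which is within $r$ of $T$ on that cell.

Subdivide each cell into $n^{O(1)}$ equal cubes of diameter at most $r$, and let $[x]$ be the center of the cube containing $x$. The menu consists of the empty relation and the relations
$$E_g=\{(x,y):\ x\text{ is in the cell},\ \|g([x])-y\|\le(L'+2)r\}.$$
We have $H=O(a^{-d}\ln n)=O(n^{d/(sk)})$, so $H\le\eta m$ for large $C$. Each $\bar p(E_g^y)$ is computed by counting small cubes, and the linear program has polynomial size.

**Accuracy.** Let $E$ be the selection formed from the approximations to $T$. Since $\|g([x])-T(x)\|\le(L'+1)r$,
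$$R_T\subseteq E\subseteq\{(x,y):\|T(x)-y\|\le(2L'+3)r\}.$$
Any two points of $E^y$ have images within $(4L'+6)r$ of each other, so (1) gives $\bar p(E^y)\le\theta$. The first inclusion gives $F_m(E(x_1),\dots,E(x_n))\ge cr_m(q,T)$. Proposition 5.1 completes the proof. ∎

### A.4 Proof of Theorem 6.1

**Proof outline.**

1. We find a prior on copy rules under which even a small fraction of the copies cannot be traced.
2. We make a list of copies and edit it, by optimal transport, to be independent of $S$.
3. We show that an expensive edit would yield a tracer, contrary to Step 1.
4. We conclude that nearly all entries of the edited list are still copies.

Set
$$J=\lceil192/\epsilon\rceil,\quad\alpha=4/J,\quad t=\tau(N)-1,\quad\beta=t/N,\quad N_0=\lfloor N/J\rfloor,\quad\nu=\beta N_0 .$$
Since $m\ge1$ and $\tau(N)\le N+1$, for large $C$ the hypotheses imply
$$N\ge t\ge J,\qquad \nu\ge\frac t{2J}\ge\frac{64m}\epsilon,\qquad n\ge\frac{J^3N}8 . \tag{3}$$

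**Step 1: a hard prior.** Call a tracer *weak* if it uses at most $N_0$ examples and has resolution $1/(JN)$.

**Lemma A.1.** There is a finitely supported distribution $\pi$ on copy rules with $\beta/4\le\|K\|\le\beta$ such that every weak tracer has $\mathbb E\,K(E)\le\alpha\beta$ when $K\sim\pi$.

*Proof.* Rules with $\|K\|=\beta$ exist, since otherwise $t$ would satisfy Definition 4.1 vacuously. Suppose the lemma fails. There are finitely many deterministic weak tracers, so the minimax theorem gives one randomized weak tracer with $\mathbb E\,K(E)\ge\alpha\beta$ for every rule in the stated range.

Take $N$ examples from a rule $K$ with $\|K\|=\beta$, and form $J$ disjoint batches of size $N_0$. We construct $E_1,\dots,E_J$ in turn. Let $K_i$ be the rule obtained from $K$ by replacing the label with $\bot$ whenever the pair lies in $E_1\cup\dots\cup E_i$. Make this replacement in batch $i+1$, which turns it into examples of $K_i$. Run the weak tracer on these to obtain $E_{i+1}$.

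The numbers $\|K_i\|$ start at $\beta$ and do not increase. While $\|K_i\|\ge\beta/4$, the next decrease has conditional mean at least $\alpha\beta$. Therefore
$$\beta\ \ge\ J\alpha\beta\,\Pr[\|K_J\|\ge\beta/4].$$
The probability is thus at most $1/4$, and $\mathbb E\|K_J\|\le\beta/2$. The union $E=E_1\cup\dots\cup E_J$ is $1/N$-thin and has $\mathbb E\,K(E)\ge\beta/2$. This contradicts $t<\tau(N)$. ∎

**Step 2: the launderer.** For each rule in the support of $\pi$, fix a transformation for which it is a copy rule. Draw $(T,K)$ from $\pi$, independently of $S$. Let $X=(X_1,\dots,X_n)$ be a uniformly random reordering of $S$. Draw $Y_j\sim K(X_j,\cdot)$ independently for $j\le N_0$, and put $Y=(Y_1,\dots,Y_{N_0})$.

Let $\mu_S$ be the law of $Y$ given $S$, and let $\mu$ be its unconditional law. Both are averaged over $K$, and $\mu_S$ depends only on the multiset of training points. Let $\mathrm{OT}(\mu_S,\mu)$ be the least expected Hamming distance over couplings of these two laws, and fix an optimal coupling for each multiset.

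Given $(S,Y)$, draw $Y^*$ from the conditional law of the second coordinate in that coupling. Let $q$ be the empirical distribution of the entries of $Y^*$ other than $\bot$. If there are none, let $q$ be a fixed distribution.

Given any value of $S$, the list $Y^*$ has law $\mu$. Hence **$q$ is independent of $S$**. The algorithm $A_T$ draws $K$ from $\pi$ conditioned on $T$ and then follows this procedure.

**Step 3: few entries are changed.**

**Lemma A.2.** $\mathbb E\,\mathrm{OT}(\mu_S,\mu)\le3\alpha\nu$.

*Proof.* By Kantorovich–Rubinstein duality, for each $S$ there is a function $\Psi(S,\cdot)$, 1-Lipschitz for Hamming distance, with
$$\mathrm{OT}(\mu_S,\mu)=\int\Psi(S,\cdot)\,d\mu_S-\int\Psi(S,\cdot)\,d\mu .$$
Choose it to depend on $S$ only through its multiset.

Let $(X_j',Y_j')_{j\le N_0}$ be fresh examples from the same rule $K$. The list $Y'$ has law $\mu$, and it is independent of $S$ because $K$ is. Put $Y^{(j)}=(Y_1,\dots,Y_j,Y'_{j+1},\dots,Y'_{N_0})$. Then
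$$\mathbb E\,\mathrm{OT}(\mu_S,\mu)=\sum_{j=1}^{N_0}\mathbb E\big[\Psi(X,Y^{(j)})-\Psi(X,Y^{(j-1)})\big]. \tag{4}$$

Fix $j$. Let $z$ consist of $(X_i,Y_i)$ for $i<j$ and $(X_i',Y_i')$ for $i>j$. Given $K$, these are $N_0-1$ independent examples. Put $n'=n-j+1\ge n/2$. For $u\in\mathcal X^{n'}$ and $y\in\mathcal Y\cup\{\bot\}$, define
$$\Delta_z(u,y)=\Psi\big((X_{<j},u),(Y_{<j},y,Y'_{>j})\big)-\Psi\big((X_{<j},u),(Y_{<j},\bot,Y'_{>j})\big).$$
This function is symmetric in $u$, is at most $1$ in absolute value, and vanishes when $y=\bot$. With $U\sim p^{n'}$, define
$$g_z(x,y)=\mathbb E\,\Delta_z\big((x,U_2,\dots,U_{n'}),y\big)-\mathbb E\,\Delta_z(U,y).$$

Condition on $(K,z)$. The points $X_j,\dots,X_n$ are i.i.d. from $p$, and $Y_j$ depends on them only through $X_j$. The label $Y_j'$ is independent of them and has the same law as $Y_j$. So the $j$th term of (4) equals
$$\mathbb E\big[\Delta_z(X_{\ge j},Y_j)-\Delta_z(X_{\ge j},Y_j')\big]=\mathbb E\,g_z(X_j,Y_j). \tag{5}$$

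Now fix $z$ and $y$. By symmetry, $g_z(U_i,y)$ is the centered conditional expectation of $\Delta_z(U,y)$ given $U_i$, for every $i$. These are projections onto mutually orthogonal subspaces, so Bessel's inequality gives
$$n'\,\mathbb E_{x\sim p}\,g_z(x,y)^2\le\operatorname{Var}\Delta_z(U,y)\le1 .$$
Let $E_z=\{(x,y)\in\mathcal X\times\mathcal Y:g_z(x,y)>\alpha\}$. By Chebyshev's inequality and (3), for every $y$,
$$p(E_z^y)\le\frac2{\alpha^2n}=\frac{J^2}{8n}\le\frac1{JN}.$$

The map $z\mapsto E_z$ is determined by $p$, $\Psi$ and $j$, and does not use $K$. It is therefore a weak tracer, and Lemma A.1 gives $\mathbb E\,K(E_z)\le\alpha\beta$. Since $g_z\le2$ and $g_z(\cdot,\bot)=0$,
$$\mathbb E\,g_z(X_j,Y_j)\le\alpha\,\mathbb E\|K\|+2\,\mathbb E\,K(E_z)\le3\alpha\beta .$$
Substituting into (5) and summing in (4) proves the lemma. ∎

**Step 4: the copy rate.** Let $h$ be the Hamming distance between $Y$ and $Y^*$, so that $\mathbb Eh\le3\alpha\nu$. Let $\ell$ and $\ell^*$ count the entries other than $\bot$ in $Y$ and $Y^*$. Let $G$ count the indices with $Y_j=Y_j^*\ne\bot$. Both $\ell$ and $\ell^*$ are at most $G+h$.

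Given $K$, the count $\ell$ is binomial with mean at least $\nu/4$. By the Chernoff bound and (3),
$$\Pr[\ell<\nu/8]\le e^{-\nu/32}\le\epsilon/2 .$$

Suppose $\ell\ge\nu/8$, so that $G+h\ge m$. For each of the $G$ indices, $Y_j^*\in R_T(X_j)$ and $q(\{Y_j^*\})\ge1/N\ge\lambda\gamma$. Thus $Y_j^*$ is a copy of $X_j$ through $T$. These indices correspond to distinct positions in $S$, and each can be credited with mass $1/(G+h)\le\min(1/\ell^*,1/m)$. Hence
$$cr_m(q,T)\ge\frac G{G+h}\ge1-\frac h\ell\ge1-\frac{8h}\nu .$$
Taking expectations gives $\mathbb E\,cr_m(q,T)\ge1-\epsilon/2-24\alpha\ge1-\epsilon$. ∎

### A.5 Proof of Proposition 6.2

Let $Q$ be a power of two in $[10\lambda mN,\,20\lambda mN)$. Let $p$ be uniform on a set $\mathcal X$ of size $Q$, and put $\gamma=1/Q$. Identify $\mathcal X^m$ with the field $\mathbb F$ of order $Q^m$.

The space $\mathcal Y$ contains *plain* points $(a_1,a_2,x)\in\mathbb F^2\times\mathcal X$ and *tagged* points $(j,\sigma,v)\in\{1,\dots,m\}\times\mathbb F^2$. A plain point and a tagged point are at distance $1$ if
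$$v=a_2+\sigma a_1\qquad\text{and}\qquad(\sigma-a_1)_j=x .$$
All other distinct points are at distance $2$. This is a metric, and $b=O(m\ln Q)$.

For each key $(a_1,a_2)$, let $T(x)=(a_1,a_2,x)$. Then $R_T(x)$ is the ball of radius $1$ about $T(x)$. Each $y$ belongs to $R_T(x)$ for at most one $x$, so $R_T$ is $1/Q$-thin.

**Tracing.** Let $\|K\|=5/N$. By Chebyshev's inequality, the $N$ examples include at least two labels with probability at least $11/16$. A given tag $\sigma$ can label only $m$ inputs, so a label carries it with probability at most $(m/Q)/(5/N)\le1/50$. One plain label determines the key, and so do two labels with different tags. The tracer can therefore output $R_T$ with probability at least $\frac{11}{16}\cdot\frac{49}{50}>\frac12$. Hence $\tau(N)\le5$.

**Laundering.** Draw the key uniformly. Put $\sigma=a_1+(x_1,\dots,x_m)$ and $v=a_2+\sigma a_1$, and let $q$ be uniform on the $m$ points $(j,\sigma,v)$. Given $S$, the pair $(\sigma,v)$ is uniform on $\mathbb F^2$, so $q$ is independent of $S$. The $j$th point lies in $R_T(x_j)$ and has mass $1/m\ge\lambda\gamma$. Thus $cr_m(q,T)=1$. ∎

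### A.6 Proof of Theorem 6.3

Put $\eta=\epsilon/4$, and define $u$ by $(2u)^k=1/(\eta^2n)$. Let $T_0$ be the projection onto the first $k$ coordinates.

**Step 1: a random smooth filter.** Fix a smooth function $\varphi$ that is compactly supported in $(0,1)^d$ and equals $1$ on a set of volume at least $1-\eta$. Partition $[0,1]^d$ into cubes $c$ of side $h$, and let $\varphi_c$ be $\varphi$ rescaled to $c$. Let
$$T=T_0+\sum_c\xi_c\varphi_c,$$
where the $\xi_c$ are i.i.d. uniform on $[-u,u]^k$ and independent of $S$.

The bumps have disjoint supports and $s\ge1$, so $T-T_0$ has $C^s$ norm and Lipschitz constant $O(uh^{-s})$. Choose $h=\Theta(u^{1/s})$, with $1/h$ an integer, so that both are at most $1/2$. Then $h^d=O(n^{-d/(sk)})$.

The map $\Phi(x)=(T(x),x_{k+1},\dots,x_d)$ is the identity plus a $1/2$-Lipschitz perturbation supported inside the cube. It is therefore a bi-Lipschitz bijection of the cube that changes volumes by a factor of at most $2^d$. Since $T=T_0\circ\Phi$, condition (1) holds with a constant depending only on $d$ and $k$. So $T\in\mathcal T_s(L,\kappa)$.

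**Step 2: the filter acts as independent noise.** Draw $i_1,\dots,i_m$ independently and uniformly from $\{1,\dots,n\}$. Call $j$ *good* if the cube $c$ containing $x_{i_j}$ has $\varphi_c(x_{i_j})=1$ and contains no $x_{i_{j'}}$ with $j'\ne j$. Then
$$\Pr[j\text{ is not good}]\le\eta+m(h^d+1/n)\le2\eta,$$
provided that the constant in the bound on $m$ is small enough.

For good $j$, let $\zeta_j$ be the vector $\xi_c$ of its cube. For other $j$, let $\zeta_j$ be a fresh uniform point of $[-u,u]^k$. Put $v_j=T_0(x_{i_j})+\zeta_j$, so that $v_j=T(x_{i_j})$ for good $j$.

Given $S$ and the indices, the $\zeta_j$ are i.i.d. uniform. Given $S$ alone, the $v_j$ are therefore i.i.d. with density
$$f_S(y)=\frac{\#\{i:\|y-T_0(x_i)\|_\infty\le u\}}{n(2u)^k}.$$

**Step 3: removing the remaining dependence.** For $y\in[u,1-u]^k$, the variable $f_S(y)$ has mean $1$ and variance at most $\eta^2$. So, for large $n$,
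$$\mathbb E\,\mathrm{TV}\big(f_S,\mathrm{Unif}[0,1]^k\big)=\mathbb E\int_{[0,1]^k}(1-f_S)_+\le\eta+2ku\le2\eta .$$
Apply the maximal coupling of these two laws to each $v_j$ independently, obtaining $y_1,\dots,y_m$. Given any $S$, these points are i.i.d. uniform. Their empirical distribution $q$ is therefore independent of $S$.

Each $j$ is good and satisfies $y_j=v_j$ with probability at least $1-4\eta$. For such $j$ we have $y_j=T(x_{i_j})$. This is a copy for all $\lambda$ and $\gamma$, because $q(\{y_j\})\ge1/m$ and $p_T$ has no atoms. Good values of $j$ have distinct indices $i_j$, so each can be credited with mass $1/m$. Hence $\mathbb E\,cr_m(q,T)\ge1-\epsilon$. ∎
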